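# Sharp Spatial Discretization Errors on Long Time Horizons for Nonlinear Filters with Spatio-Temporal Point Process Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error made by a nonlinear filter when the points of an observed Cox process are located only up to pixels of diameter $h$. For SPDE signals and Lipschitz intensities bounded above and away from zero, Szalankiewicz, Martinez-Torres and Stannat bounded this error by $h$ times a constant that in general grows exponentially with the time $t$. For the same intensities we show that the expected total variation error is $O(h\sqrt t)$ for every signal, and we prove a matching lower bound for a stochastic heat equation. If the intensity is also bounded in $H^k$, $k\ge2$, on a Lipschitz domain, the root mean square error on a bounded test function is $O(ht^{1/4})$. After averaging over the brightness of the source it is $O(h(1+t)^{1/(2k)})$, and it is $O(h)$ uniformly in time if the intensity has finitely many spatial modes. These exponents require no ergodicity and are optimal over the class of all signals. The same upper bounds hold in total variation for a class of reaction-diffusion equations with non-degenerate noise.

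## 1 Introduction

A fluorescence microscope does not measure a concentration field $X$ directly. It detects photons, whose times and positions form a point process $Y$ with an intensity of the form
$$\gamma\,\lambda(t,x\mid X(t)),\qquad t>0,\ x\in\mathcal K .$$
Here $\mathcal K$ is the field of view and $\gamma>0$ is the brightness, which is set for instance by the laser power. The detector reports only the pixel in which each photon falls. One would like to know how far the posterior $\eta^M_t$ of $X(t)$, computed from $M$ pixels of diameter at most $h$, is from the posterior $\eta_t$ computed from exact positions.

Szalankiewicz, Martinez-Torres and Stannat [1, Theorem 4.3 and Corollary 4.4] studied this question for variational solutions of SPDEs. For continuous intensities bounded above and away from zero they proved convergence in total variation. For Lipschitz intensities they obtained a pathwise bound on $[0,T]$ with leading term of the form
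$$C\,N_T\,C_1^{N_T}e^{C_2T}\,h,$$
where $N_T$ is the number of photons. They also remarked that further smoothness does not improve the linear rate in $h$. Normalizing the likelihood ratio in their proof removes the exponential factors and leaves the order $N_Th$, which is linear in $T$.

In this paper we determine the optimal dependence on time of the mean error. For $t\ge1$ and fixed brightness, or a fixed range of brightness, the orders are as follows. All rows assume a Lipschitz intensity bounded above and away from zero, and the last three assume a Lipschitz domain.

| Further assumption on the intensity | Error | Optimal order |
|---|---|---|
| none | mean total variation | $h\,t^{1/2}$ |
| bounded in $H^k$, $k\ge2$ | root mean square, bounded test function | $h\,t^{1/4}$ |
| bounded in $H^k$, $k\ge2$ | the same, averaged over $\gamma$ | $h\,t^{1/(2k)}$ |
| finitely many spatial modes | the same, averaged over $\gamma$ | $h$ |

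The order in $h$ is thus linear, but smoothness changes the length of time for which a given resolution suffices. The last three bounds also hold in total variation, with a factor that measures the information in the data about the current state. We show that this factor stays bounded for a class of reaction-diffusion equations, and that it cannot be omitted in general. We also prove consistency for every integrable intensity, and the rate $h$ for vanishing and unbounded intensities such as $\lambda(t,x\mid u)=u(x)^2$.

Filtering with point process observations goes back to Snyder [2] and Brémaud [3]. The effect of binning on Fisher information was computed by Clarkson [4], whose identity we use in Lemma 4.4. Demirci, Kara and Yüksel [5] bound costs under quantized observations in discrete time, linearly in the resolution, using contraction conditions for long-run averages. Carter [6] compares binned and unbinned samples by redistributing the points with a smoothing kernel, which suggests the second row of the table. Time-uniform approximation of filters is usually derived from filter stability, see for example [7]. We make no use of stability.

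Our main tool is a comparison: for smooth intensities, pixelation is essentially no worse than discarding a small fraction of the photons. This is a statement in the spirit of the less noisy order of Körner and Marton [8]. The idea of checking that order through $\chi^2$-divergences is due to Makur and Polyanskiy [9], and Polyanskiy and Wu [10] used the order to bound reconstruction errors. The derivative formulas in Lemma 4.3 are of the type found by Guo, Shamai and Verdú [11].

Section 2 describes the model. Section 3 treats general intensities, Section 4 treats smooth ones, and Section 5 contains the lower bounds. Two facts about Sobolev spaces are proved in the Appendix.

## 2 Mathematical setting

### 2.1 The signal process

The signal $X=(X(t))_{t\ge0}$ is any process with continuous paths in a separable Hilbert space $\mathcal H$. This includes the variational solutions considered in [1]. We write $\mathbb P_X$ for its law and $\nu_t$ for the law of $X(t)$. The symbol $\mathbb E_X$ denotes integration over the path with the observations held fixed.

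### 2.2 The observation process

Let $\mathcal K\subset\mathbb R^d$ be compact, with Lebesgue measure $|\mathcal K|>0$. The following assumption holds throughout. The model of [1] has $\gamma=1$.

**Assumption 1.** The function $\lambda:[0,\infty)\times\mathcal K\times\mathcal H\to[0,\infty)$ is measurable. With $\lambda_s(x):=\lambda(s,x\mid X(s))$, the integral $\Lambda(t):=\int_0^t\int_{\mathcal K}\lambda_s(x)\,dx\,ds$ is a.s. finite for every $t$. Given $X$, the observation $Y=\sum_j\delta_{(\tau_j,x_j)}$ is a Poisson process with intensity $\gamma\lambda_s(x)$. ⋄

Let $\mathcal K^M$ be a finite Borel partition of $\mathcal K$ into *pixels*, with maximal diameter $h$. Pixels of measure zero receive no photons and are ignored. The observation $Y^M$ records the time and the pixel of each photon. Let $P_M$ be the operator that replaces a function by its average on each pixel, and put $\theta_s:=P_M\lambda_s$. The filtrations of $Y$ and $Y^M$ are $(\mathcal Y_t)$ and $(\mathcal Y^M_t)$.

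We call $\mathcal K$ *Lipschitz* if it is the closure of a bounded connected Lipschitz domain. For functions on $\mathcal K$, $\|\cdot\|$ is the $L^2$-norm.

### 2.3 The filters

Under the reference measure $\mathbb Q$, let $Y$ be a Poisson process of intensity $\gamma$, independent of $X$. Put
$$Z(t):=e^{\gamma t|\mathcal K|-\gamma\Lambda(t)}\prod_{\tau_j\le t}\lambda_{\tau_j}(x_j),\qquad Z^M(t):=e^{\gamma t|\mathcal K|-\gamma\Lambda(t)}\prod_{\tau_j\le t}\theta_{\tau_j}(x_j).$$
For almost every fixed path, both are $\mathbb Q$-martingales with mean one. Moreover $d\mathbb P=Z(T)\,d\mathbb Q$ on $\sigma(X)\vee\mathcal Y_T$. The unnormalized filters are
$$\rho_t(\psi):=\mathbb E_X[\psi(X(t))Z(t)],\qquad \rho^M_t(\psi):=\mathbb E_X[\psi(X(t))Z^M(t)].$$
By Bayes' formula, $\eta_t:=\rho_t/\rho_t(1)$ and $\eta^M_t:=\rho^M_t/\rho^M_t(1)$ are the conditional laws of $X(t)$ given $\mathcal Y_t$ and $\mathcal Y^M_t$. As in [1], $\|\mu\|_{\rm TV}$ is half the total mass of $|\mu|$. We write $\mathbb E_\gamma$ when the brightness matters.

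## 3 Consistency and error bounds for general intensities

The error is controlled by a Hellinger distance between the two intensities,
$$\mathcal D_M(T):=\gamma\,\mathbb E\int_0^T\big\|\sqrt{\lambda_s}-\sqrt{\theta_s}\big\|^2ds .$$

**Theorem 3.1.** Let Assumption 1 hold and let $T>0$.

(i) Along any nested sequence of partitions with $h\to0$,
$$\sup_{t\le T}\big(\|\rho^M_t-\rho_t\|_{\rm TV}+\|\eta^M_t-\eta_t\|_{\rm TV}\big)\to0\qquad\mathbb P\text{-a.s.}$$

(ii) For every partition and $r>0$, with probability at least $1-\mathcal D_M(T)/r^2$ we have, for all $t\le T$,
$$\|\eta^M_t-\eta_t\|_{\rm TV}\le r,\qquad\|\rho^M_t-\rho_t\|_{\rm TV}\le(r+r^2/2)\,\rho_t(1).$$
In particular, $\mathbb E\sup_{t\le T}\|\eta^M_t-\eta_t\|_{\rm TV}\le2\sqrt{\mathcal D_M(T)}$.

(iii) If $\lambda\ge\lambda_->0$ and $\lambda$ is $L$-Lipschitz in $x$, then
$$\mathbb E\sup_{t\le T}\|\eta^M_t-\eta_t\|_{\rm TV}\le Lh\sqrt{\gamma T|\mathcal K|/\lambda_-}.\tag{1}$$
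If instead $\mathcal K$ is Lipschitz and $\sqrt{\lambda_s}\in H^1(\mathcal K)$ for a.e. $s$, a.s., then
$$\mathbb E\sup_{t\le T}\|\eta^M_t-\eta_t\|_{\rm TV}\le C_{\mathcal K}\,h\Big(8\gamma\,\mathbb E\int_0^T\|\nabla\sqrt{\lambda_s}\|^2ds\Big)^{1/2},\tag{2}$$
with $C_{\mathcal K}$ from Lemma A.1. ⋄

*Proof.* (i) Fix $n\ge1$. For $s_1<\dots<s_n\le T$ consider the map
$$(x_1,\dots,x_n)\mapsto\gamma^ne^{-\gamma\Lambda(s_n)}\prod_{j\le n}\lambda_{s_j}(x_j).$$
Its integral over the times, the positions and the path equals $\mathbb P(\tau_n\le T)\le1$. For almost all times it is therefore a Bochner integrable map from $\mathcal K^n$ to $L^1(\mathbb P_X)$. Replacing $\lambda$ by $\theta$ in the product gives its conditional expectation with respect to the product partition.

The product partitions generate the Borel $\sigma$-field. Conditional expectations of a Bochner integrable function converge almost everywhere [12, Chapter V]. Hence $\mathbb E_X|Z^M(\tau_n)-Z(\tau_n)|\to0$ $\mathbb Q$-a.s. on $\{\tau_n\le T\}$.

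Before the first jump $Z$ and $Z^M$ agree. Between jumps both are multiplied by the same continuous factor, which is at most $e^{\gamma T|\mathcal K|}$. This proves the claim for $\rho$, and it shows that $\rho_t(1)$ is càdlàg.

Since $\rho_t(1)$ is a nonnegative $\mathbb Q$-martingale, its infimum over $[0,T]$ is positive on $\{\rho_T(1)>0\}$. This event has $\mathbb P$-probability one. The claim for $\eta$ now follows from $\|\eta^M_t-\eta_t\|_{\rm TV}\le2\|\rho^M_t-\rho_t\|_{\rm TV}/\rho_t(1)$.

(ii) Put $U(t):=\mathbb E_X\big(\sqrt{Z(t)}-\sqrt{Z^M(t)}\big)^2$. The function $(y,y')\mapsto(\sqrt y-\sqrt{y'})^2$ is convex, so $U$ is a $\mathbb Q$-submartingale. It is càdlàg by dominated convergence, as above. The Laplace functional of the Poisson process gives
$$\mathbb E_{\mathbb Q}U(T)=2-2\,\mathbb E_X\exp\Big\{-\frac\gamma2\int_0^T\big\|\sqrt{\lambda_s}-\sqrt{\theta_s}\big\|^2ds\Big\}\le\mathcal D_M(T).$$
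Let $\sigma:=\inf\{t\le T:U(t)>r^2\rho_t(1)\}$. The density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal Y_t$ is $\rho_t(1)$, so optional stopping yields
$$\mathbb P(\sigma\le T)=\mathbb E_{\mathbb Q}[\rho_\sigma(1);\sigma\le T]\le r^{-2}\,\mathbb E_{\mathbb Q}U(\sigma\wedge T)\le r^{-2}\mathcal D_M(T).$$

On the complementary event fix $t\le T$, and regard $f=\sqrt{Z(t)}$ and $g=\sqrt{Z^M(t)}$ as vectors in $L^2(\mathbb P_X)$. They satisfy $\|f-g\|_2\le r\|f\|_2$ and $\|f\|_2^2=\rho_t(1)$. By Cauchy–Schwarz,
$$\|\rho^M_t-\rho_t\|_{\rm TV}\le\tfrac12\|f-g\|_2\|f+g\|_2\le(r+r^2/2)\rho_t(1).$$
The same inequality for the unit vectors $\hat f=f/\|f\|_2$ and $\hat g=g/\|g\|_2$ gives
$$\|\eta^M_t-\eta_t\|_{\rm TV}\le\big(1-(\hat f,\hat g)^2\big)^{1/2}=\operatorname{dist}(\hat f,\mathbb Rg)\le r.$$
Integrating $\min\{1,\mathcal D_M(T)/r^2\}$ over $r>0$ gives the bound in mean.

(iii) In the first case $|\sqrt{\lambda_s}-\sqrt{\theta_s}|\le Lh/(2\sqrt{\lambda_-})$, which gives (1). In the second case, let $\mu_1\le\mu_2$ be the mean and the root mean square of $\sqrt{\lambda_s}$ on a pixel. The mean of $(\sqrt{\lambda_s}-\sqrt{\theta_s})^2$ on this pixel is $2\mu_2(\mu_2-\mu_1)\le2(\mu_2^2-\mu_1^2)$. Thus
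$$\|\sqrt{\lambda_s}-\sqrt{\theta_s}\|^2\le2\|\sqrt{\lambda_s}-P_M\sqrt{\lambda_s}\|^2,$$
and Lemma A.1 gives (2). □

**Example 3.2.** Let $\mathcal K$ be Lipschitz, let $\mathcal H=L^2(\mathcal K)$, and let $\lambda(t,x\mid u)=u(x)^2$. This intensity is unbounded and may vanish, so the error bounds of [1] do not apply. Here $\|\nabla\sqrt{\lambda_s}\|=\|\nabla X(s)\|$. Hence (2) gives the rate $h$ for every variational solution in the energy space $L^2([0,T]\times\Omega;H^1(\mathcal K))$. ⋄

## 4 Error bounds for smooth intensities

### 4.1 Main results

**Assumption 2.** The set $\mathcal K$ is Lipschitz, $0<\lambda_-\le\lambda\le\lambda_+<\infty$, and $\lambda$ is $L$-Lipschitz in $x$. In addition, the family of functions $\lambda(s,\cdot\mid u)$, $s\ge0$, $u\in\mathcal H$, satisfies one of the following.

(a) It is bounded in $H^k(\mathcal K)$ for an integer $k\ge2$.

(b) It lies in a finite-dimensional subspace of $H^2(\mathcal K)$. In this case we put $1/k:=0$. ⋄

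Case (b) covers, for example, band-limited periodic images. In Sections 4.1–4.4, constants $C$ depend only on $\mathcal K$, $\lambda_\pm$, $L$, and on $k$ and the bound in (a) or the subspace in (b). They do not depend on the signal, the partition, the time or the brightness.

For the total variation bounds we need the quantity
$$\mathcal I_t(\gamma):=2+\big(\mathbb E_\gamma(\iota_t^+)^2\big)^{1/2},\qquad\iota_t:=\log\frac{d\eta_t}{d\nu_t}(X(t)).$$
The mean of $\iota_t$ is the mutual information between the current state and the data.

**Theorem 4.1.** Let Assumptions 1 and 2 hold, and let $\psi:\mathcal H\to\mathbb R$ be bounded and measurable. For every partition and every $t>0$ the following hold.

(i) For every $\gamma>0$,
$$\mathbb E_\gamma|\eta^M_t(\psi)-\eta_t(\psi)|^2\le Ch^2\sqrt{\gamma t}\,\|\psi\|_\infty^2,\qquad\mathbb E_\gamma\|\eta^M_t-\eta_t\|_{\rm TV}^2\le Ch^2\sqrt{\gamma t}\;\mathcal I_t(\gamma).$$

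(ii) For every $\Gamma>0$,
$$\frac1\Gamma\int_0^\Gamma\mathbb E_\gamma|\eta^M_t(\psi)-\eta_t(\psi)|^2\,d\gamma\le Ch^2(1+\Gamma t)^{1/k}\operatorname{Var}\psi(X(t)),$$
$$\frac1\Gamma\int_0^\Gamma\mathbb E_\gamma\|\eta^M_t-\eta_t\|_{\rm TV}^2\,d\gamma\le Ch^2(1+\Gamma t)^{1/k}\,\mathcal I_t(\Gamma).$$
⋄

Part (ii) rests on a comparison that holds at each brightness. Let $m_t(\gamma):=\mathbb E_\gamma|\psi(X(t))-\eta_t(\psi)|^2$ and $I_t(\gamma):=\mathbb E_\gamma\iota_t$. Define $m^M_t$ and $I^M_t$ in the same way from $\eta^M_t$.

**Theorem 4.2.** Under Assumptions 1 and 2 there is a constant $C$ with the following property. For $J\ge1$ put $\varepsilon:=Ch^2J^2$. Put $\delta:=Ch^2J^{2-2k}$ in case (a) and $\delta:=0$ in case (b). If $\varepsilon<1$, then for all $\gamma,t>0$ and all bounded measurable $\psi$,
$$m^M_t(\gamma)\le e^{\delta\gamma t}\,m_t((1-\varepsilon)\gamma),\qquad I^M_t(\gamma)\ge I_t((1-\varepsilon)\gamma)-\delta\gamma t .$$
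⋄

In case (b), the pixel filter is therefore at all times at least as accurate as an exact-position filter that loses a fraction $Ch^2$ of the photons. In case (a), giving up a fixed fraction $\varepsilon$ of the photons leaves a defect $\delta$ of order $h^{2k}$.

### 4.2 Interpolation between the observation schemes

Fix $t$ and write $\psi$ for $\psi(X(t))$. For $z=(s,x)\in(0,t]\times\mathcal K$ write $\lambda(z)=\lambda_s(x)$ and $\theta(z)=\theta_s(x)$.

A *weight* is a measurable function $w$ of the path that is bounded above and away from zero. We put $\langle f\rangle_w:=\mathbb E_X[wf]/\mathbb E_X[w]$. We treat two scores in parallel,
$$S_w:=-(\psi-\langle\psi\rangle_w)^2\quad\text{(quadratic)},\qquad S_w:=\log\frac{\mathbb E_X[w\mid X(t)]}{\mathbb E_X[w]}\quad\text{(logarithmic)}.$$
Conditional expectations given $X(t)$ are taken with a fixed regular conditional distribution. For both scores, direct differentiation shows that $\Phi(w):=\mathbb E_X[wS_w]$ has derivative $\mathbb E_X[vS_w]$ in a bounded direction $v$.

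For $a,b\ge0$, suppose that we observe two Poisson processes on $(0,t]\times\mathcal K$ that are independent given $X$. The first has intensity $a\lambda$ and points $z_i$. The second has intensity $b\theta$ and points $z'_j$. The posterior expectation is then $\langle\cdot\rangle:=\langle\cdot\rangle_w$, where
$$w=e^{-(a+b)\Lambda(t)}\prod_i\lambda(z_i)\prod_j\theta(z'_j).\tag{3}$$
Let $F(a,b):=\mathbb ES_w$, with the score evaluated at the true path.

The second process is a pixel observation together with independent uniform positions inside the pixels. Hence $F(\gamma,0)$ equals $-m_t(\gamma)$ or $I_t(\gamma)$, and $F(0,\gamma)$ equals $-m^M_t(\gamma)$ or $I^M_t(\gamma)$. Since $\eta^M_t=\mathbb E[\eta_t\mid\mathcal Y^M_t]$, we obtain
$$\mathcal E(\gamma):=F(\gamma,0)-F(0,\gamma)=\begin{cases}\mathbb E_\gamma|\eta^M_t(\psi)-\eta_t(\psi)|^2&\text{(quadratic)},\\ \mathbb E_\gamma\,\mathrm{KL}(\eta_t\,\|\,\eta^M_t)&\text{(logarithmic)}.\end{cases}\tag{4}$$
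By Pinsker's inequality, Theorem 4.1 reduces to bounds on $\mathcal E$.

Put $q(z):=\langle\lambda(z)\rangle$ and define
$$c(z):=\langle(\psi-\langle\psi\rangle)\lambda(z)\rangle\quad\text{(quadratic)},$$
$$p(z):=\langle\lambda(z)\mid X(t)\rangle,\qquad c(z):=p(z)-q(z)\quad\text{(logarithmic)}.$$
The sections $q_s$ and $p_s$ are mixtures of the functions $\lambda(s,\cdot\mid u)$, so they satisfy the bounds of Assumption 2. Adding a point at $z$ to the first process changes the score by
$$S_{\lambda(z)w}-S_w=2(\psi-\langle\psi\rangle)\frac cq-\frac{c^2}{q^2}\qquad\text{or}\qquad S_{\lambda(z)w}-S_w=\log\frac pq,\tag{5}$$
respectively. For functions on $\mathcal K$ let $\chi(c,q):=\int_{\mathcal K}c^2/q\,dx$, and set
$$G(c,q):=\chi(c,q)\quad\text{(quadratic)},\qquad G(c,q):=\int_0^1(1-r)\,\chi(c,q+rc)\,dr\quad\text{(logarithmic)}.$$

**Lemma 4.3.** The function $F$ is continuously differentiable on $[0,\infty)^2$, and
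$$\partial_aF=\mathbb E\int_0^tG(c_s,q_s)\,ds,\qquad\partial_bF=\mathbb E\int_0^tG(P_Mc_s,P_Mq_s)\,ds .$$
⋄

*Proof.* With $w$ as in (3),
$$F(a,b)=\sum_{n,l\ge0}\frac{a^nb^l}{n!\,l!}\int\Phi(w)\,dz_1\cdots dz_n\,dz'_1\cdots dz'_l .$$
Locally uniformly in $(a,b)$, the integrals and their derivatives grow at most exponentially in $n+l$. We may therefore differentiate term by term. The derivative of $a^n$ adds a point, and the derivative of $\Phi(w)$ is $-\mathbb E_X[\Lambda(t)wS_w]$. This gives
$$\partial_aF=\mathbb E\int\lambda(z)\,(S_{\lambda(z)w}-S_w)\,dz.\tag{6}$$
By (5), the posterior mean of the integrand is $c^2/q$ in the quadratic case. In the logarithmic case it is $\langle p\log(p/q)-p+q\rangle$, because $\langle p\rangle=q$. Taylor's formula gives
$$p\log(p/q)-p+q=\int_0^1(1-r)\frac{c^2}{q+rc}\,dr .$$
For $\partial_bF$ we replace $\lambda(z)$ by $\theta(z)$, which replaces $c$ and $q$ by their pixel averages. □

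**Lemma 4.4.** Let $c\in H^1(\mathcal K)$, and let $q$ be $L$-Lipschitz with $\lambda_-\le q\le\lambda_+$. Then
$$\chi(c,q)-\chi(P_Mc,P_Mq)=\int_{\mathcal K}\frac1q\Big(c-\frac{P_Mc}{P_Mq}\,q\Big)^2dx\le Ch^2\|c\|_{H^1}^2.\tag{7}$$
⋄

*Proof.* The identity is that of [4] and follows by expanding the square. The expression in brackets equals
$$(c-P_Mc)-\frac{P_Mc}{P_Mq}\,(q-P_Mq).$$
The first term has norm at most $C_{\mathcal K}h\|\nabla c\|$ by Lemma A.1. The second has norm at most $Lh\|c\|/\lambda_-$. □

In the logarithmic case $q+rc=(1-r)q+rp$ also satisfies the hypotheses of Lemma 4.4. For both scores we conclude that
$$\partial_aF-\partial_bF\le Ch^2\,\mathbb E\int_0^t\|c_s\|_{H^1}^2ds,\qquad\mathbb E\int_0^t\|c_s\|^2ds\le2\lambda_+\,\partial_aF.\tag{8}$$

### 4.3 Fixed brightness

A direct estimate of the first integral in (8) is of order $t$. The next lemma reduces this to $\sqrt t$.

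**Lemma 4.5.** For $a>0$ and $b\ge0$,
$$\mathbb E\int_0^t\|c_s\|_{H^1}^2ds\le C\,(\mathbb ES_w^2)^{1/2}\sqrt{t/a}.$$
⋄

*Proof.* Let $g(z)$ be a measurable function of $z$ and of the path, with $\mathbb E\int g^2dz<\infty$. Put
$$A(g):=\mathbb E\int g(z)\,(S_{\lambda(z)w}-S_w)\,dz.$$
We apply Mecke's formula [13, Theorem 4.1] to the first process, conditionally on $X$ and on the second process. Together with Cauchy–Schwarz this gives
$$A(g)=\mathbb E\Big[S_w\Big(\frac1a\sum_i\frac{g(z_i)}{\lambda(z_i)}-\int g\,dz\Big)\Big]\le(\mathbb ES_w^2)^{1/2}\Big(\frac1{a\lambda_-}\,\mathbb E\int g^2dz\Big)^{1/2}.\tag{9}$$
By (6) and (8), the choice $g=\lambda$ proves the asserted bound for $\mathbb E\int_0^t\|c_s\|^2ds$.

For the gradient we use a modification of $-\Delta\lambda_s$ that produces no boundary terms. Let $R$ be the operator of Lemma A.2, chosen with $\|R\|_{L^2\to L^2}\le\lambda_-/(4\lambda_+)$. Put
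$$\tilde\nabla f:=(I-R)\nabla f,\qquad g_s:=-\operatorname{div}\tilde\nabla\lambda_s,$$
where $R$ acts on each component. Both cases of Assumption 2 give a uniform $H^2$-bound on $\lambda_s$, so $\|g_s\|\le C$. The components of $\tilde\nabla\lambda_s$ lie in $H^1_0$, and the expressions in (5) are Lipschitz in $x$. Integration by parts therefore gives
$$A(g)=\mathbb E\int\tilde\nabla\lambda(z)\cdot\nabla_xS_{\lambda(z)w}\,dz.$$

In the quadratic case, $\nabla_xS_{\lambda(z)w}=2(\psi-\langle\psi\rangle-c/q)\nabla(c/q)$. The bounded linear operator $\tilde\nabla$ commutes with posterior averages. The posterior mean of the integrand is thus
$$2\Big(\tilde\nabla c-\frac cq\tilde\nabla q\Big)\cdot\nabla\frac cq .$$

In the logarithmic case, $\nabla_xS_{\lambda(z)w}=(q/p)\nabla(c/q)$. Conditioning on the data and on $X(t)$ replaces $\tilde\nabla\lambda$ by $\tilde\nabla p$. We may subtract $\tilde\nabla q\cdot\nabla(c/q)$, whose posterior mean vanishes because $\langle c\rangle=0$. What remains is
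$$\frac qp\Big(\tilde\nabla c-\frac cq\tilde\nabla q\Big)\cdot\nabla\frac cq .$$

In both cases we arrive at
$$A(g)=\mathbb E\int\omega\,\Big(\tilde\nabla c-\frac cq\tilde\nabla q\Big)\cdot\Big(\nabla c-\frac cq\nabla q\Big)dz,$$
with $\omega=2/q$ or $\omega=1/p$. In particular $1/\lambda_+\le\omega\le2/\lambda_-$. By the choice of $R$,
$$\int_{\mathcal K}\omega_s\,\tilde\nabla c_s\cdot\nabla c_s\,dx\ge\Big(\frac1{\lambda_+}-\frac2{\lambda_-}\cdot\frac{\lambda_-}{4\lambda_+}\Big)\|\nabla c_s\|^2=\frac{\|\nabla c_s\|^2}{2\lambda_+}.$$
Since $R$ is bounded on $L^\infty$, both $\nabla q$ and $\tilde\nabla q$ are bounded. The other three terms are therefore at most $C(\|c_s\|\,\|\nabla c_s\|+\|c_s\|^2)$ in absolute value. Young's inequality gives
$$\frac1{4\lambda_+}\,\mathbb E\int_0^t\|\nabla c_s\|^2ds\le A(g)+C\,\mathbb E\int_0^t\|c_s\|^2ds,$$
and (9) completes the proof. □

*Proof of Theorem 4.1(i).* Let $a+b=\gamma$. For the quadratic score, $|S_w|\le4\|\psi\|_\infty^2$.

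For the logarithmic score we claim that $(\mathbb ES_w^2)^{1/2}\le\mathcal I_t(\gamma)$. Construct the two processes from $Y$ as follows. Each photon is assigned to the second process with probability $b/\gamma$, and in that case it is moved to a uniform position in its pixel. The law of $X(t)$ given $\mathcal Y_t$ and this randomization is still $\eta_t$. Hence $\mathbb Ee^{S_w-\iota_t}\le1$. We also have $\mathbb Ee^{-S_w}\le1$. The claim follows from
$$|S_w|\le\iota_t^++(S_w-\iota_t)^++(-S_w)^+\qquad\text{and}\qquad(y^+)^2\le e^y .$$

Finally, $\mathcal E(\gamma)=\int_0^\gamma(\partial_aF-\partial_bF)(a,\gamma-a)\,da$. Insert (8) and Lemma 4.5, and use $\int_0^\gamma a^{-1/2}da=2\sqrt\gamma$. □

### 4.4 Comparison of resolution and brightness

*Proof of Theorem 4.2.* Let $V:=\langle(\psi-\langle\psi\rangle)^2\rangle$ for the quadratic score and $V:=1$ for the logarithmic score. In case (a), the definition of $c$ gives $\|c_s\|_{H^k}^2\le CV$. The interpolation inequality $\|f\|_{H^1}\le C\|f\|^{1-1/k}\|f\|_{H^k}^{1/k}$ [14, Chapter 5] and Young's inequality then yield
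$$\|c_s\|_{H^1}^2\le CJ^2\|c_s\|^2+CJ^{2-2k}V.$$
In case (b), $c_s$ lies in the given subspace, so $\|c_s\|_{H^1}\le C\|c_s\|$. In both cases (8) implies
$$(1-\varepsilon)\,\partial_aF-\partial_bF\le\delta t\,\mathbb EV.$$
Consequently, $\varphi(r):=F\big((1-\varepsilon)\gamma r,\gamma(1-r)\big)$ satisfies $\varphi'\le\delta\gamma t\,\mathbb EV$ on $[0,1]$.

For the logarithmic score, integrating gives the second assertion. For the quadratic score we have $\mathbb EV=-\varphi$. Then $-\varphi(r)e^{\delta\gamma tr}$ is nondecreasing, which is the first assertion. □

*Proof of Theorem 4.1(ii).* Let $V_*$ be $\operatorname{Var}\psi(X(t))$ or $\mathcal I_t(\Gamma)$, according to the score. The function $f(\gamma):=F(\gamma,0)-F(0,0)$ is nondecreasing, and $0\le\mathcal E\le f\le V_*$ on $[0,\Gamma]$. If $\varepsilon<1$, Theorem 4.2 and $1-e^{-y}\le y$ give
$$\mathcal E(\gamma)\le f(\gamma)-f((1-\varepsilon)\gamma)+\delta\gamma t\,V_* .$$
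Moreover,
$$\int_0^\Gamma\big(f(\gamma)-f((1-\varepsilon)\gamma)\big)d\gamma=\int_0^\Gamma f\,d\gamma-\frac1{1-\varepsilon}\int_0^{(1-\varepsilon)\Gamma}f\,d\gamma\le\varepsilon\Gamma V_* .$$
Hence $\Gamma^{-1}\int_0^\Gamma\mathcal E\,d\gamma\le(\varepsilon+\delta\Gamma t)V_*$. This bound holds trivially if $\varepsilon\ge1$. Take $J=(1+\Gamma t)^{1/(2k)}$. □

### 4.5 Applications

We first consider a reaction-diffusion equation of the type in [1, Example 2.4]. Let $\Delta$ be the Dirichlet Laplacian on a bounded domain $\mathcal O\subset\mathbb R^d$, let $\mathcal H=L^2(\mathcal O)$, and let
$$dX(t)=\big(\Delta X(t)+\Theta(X(t))\big)dt+dW(t).\tag{10}$$

**Corollary 4.6.** Let $\Theta:\mathcal H\to\mathcal H$ be bounded and Lipschitz. Let $W$ be a Wiener process with covariance $(-\Delta)^{-\alpha}$, $\alpha>d/2$, independent of $X(0)$, and let $\mathbb E\|X(0)\|_{\mathcal H}^4<\infty$. Under Assumptions 1 and 2 there is a constant $C'$, depending also on (10) and its initial law, such that $\sup_t\mathcal I_t(\gamma)\le C'(1+\gamma)$. Consequently, after enlarging $C'$,
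$$\mathbb E_\gamma\|\eta^M_t-\eta_t\|_{\rm TV}^2\le C'(1+\gamma)\,h^2\sqrt{\gamma t},$$
$$\frac1\Gamma\int_0^\Gamma\mathbb E_\gamma\|\eta^M_t-\eta_t\|_{\rm TV}^2\,d\gamma\le C'(1+\Gamma)\,h^2(1+\Gamma t)^{1/k}.$$
In case (b) the last bound is uniform in time. ⋄

*Proof.* We begin with a bound on the transition density, obtained by coupling and a change of measure; see [15] for this method. Let $\mu$ be the law at time $1$ of the solution started at $0$.

Let $X^u$ solve (10) from $u$. Let $X'$ solve (10) from $0$ with the same noise and the additional drift
$$v(s):=r_s\Pi_{r_s}\big(X^u(s)-X'(s)\big),\qquad r_s:=(1-s)^{-2},\qquad s<1,$$
where $\Pi_r$ projects onto the eigenspaces of $-\Delta$ with eigenvalue at most $r$. Since $\Delta-r\Pi_r\le-r$, Gronwall's lemma gives
$$\|X^u(s)-X'(s)\|_{\mathcal H}\le C'\|u\|_{\mathcal H}\,e^{-1/(1-s)}.$$
Thus $X'(1)=X^u(1)$. Moreover $\|(-\Delta)^{\alpha/2}v(s)\|_{\mathcal H}\le r_s^{1+\alpha/2}\|X^u(s)-X'(s)\|_{\mathcal H}$, so
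$$\int_0^1\|(-\Delta)^{\alpha/2}v(s)\|_{\mathcal H}^2\,ds\le C'\|u\|_{\mathcal H}^2 .$$

By Girsanov's theorem there is a density $\mathcal R$ under which $X'(1)$ has law $\mu$, and $\mathbb E\mathcal R^{-1}\le\exp(C'\|u\|_{\mathcal H}^2)$. By Cauchy–Schwarz, $|\mathbb Ef(X^u(1))|^2\le\mu(f^2)\exp(C'\|u\|_{\mathcal H}^2)$ for bounded $f$. The law of $X^u(1)$ therefore has a $\mu$-density $\kappa(u,\cdot)$ with
$$\int\kappa(u,\cdot)^2d\mu\le\exp(C'\|u\|_{\mathcal H}^2).\tag{11}$$

Now let $t>1$. Let $f_0$, $f_1$ and $f_2$ be the $\mu$-densities of $\nu_t$, of $\eta_t$, and of the law of $X(t)$ given $\mathcal Y_t\vee\sigma(X(t-1))$. Evaluate them at $X(t)$, and write $\kappa=\kappa(X(t-1),X(t))$. Then
$$\iota_t=\log\frac{f_1}{f_2}+\log\frac1{f_0}+\big(\log\kappa-C'\|X(t-1)\|_{\mathcal H}^2\big)+\log\frac{f_2}\kappa+C'\|X(t-1)\|_{\mathcal H}^2.$$
The exponential of each of the first three terms has mean at most one; for the third this is (11). Their positive parts thus have $L^2$-norm at most one.

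Let $N$ be the number of photons in $(t-1,t]$. By the Markov property and Bayes' formula, the fourth term is at most
$$N\log(\lambda_+/\lambda_-)+\gamma\lambda_+|\mathcal K|,$$
which has $L^2$-norm at most $C'(1+\gamma)$. Finally, $\sup_t\mathbb E\|X(t)\|_{\mathcal H}^4<\infty$ by the mild form of (10), because $\Theta$ is bounded and the heat semigroup decays exponentially.

For $t\le1$, Bayes' formula bounds $\iota_t$ itself by the last display, with $N$ the number of photons in $(0,t]$. The error bounds follow from Theorem 4.1. □

In the steady state, the average over $\gamma$ can be replaced by a statement for almost every $\gamma$.

**Corollary 4.7.** Let Assumptions 1 and 2(b) hold, let $X$ be stationary, and let $\lambda$ not depend explicitly on time. For each bounded measurable $\psi$ and Lebesgue-almost every $\gamma$ there is a finite $C'$, independent of the partition, such that
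$$\limsup_{t\to\infty}\mathbb E_\gamma|\eta^M_t(\psi)-\eta_t(\psi)|^2\le C'h^2.$$
⋄

*Proof.* By stationarity, $m_t(\gamma)$ decreases in $t$ to a limit $m_\infty(\gamma)$, which is monotone in $\gamma$. For small $h$, Theorem 4.2 bounds the left side by $m_\infty((1-Ch^2)\gamma)-m_\infty(\gamma)$. A monotone function is differentiable almost everywhere. For $h$ bounded away from zero the claim is trivial. □

## 5 Optimality of the error bounds

In this section $\mathcal K=[0,1]^d$ is divided into $n^d$ equal cubes, so that $h=\sqrt d/n$. We write $x^1$ for the first coordinate of $x$. All intensities have the form
$$\lambda(s,x\mid u)=1+g(s,u)\,\phi(x),\qquad|g|\le1,\quad|\phi|\le\tfrac12,\quad\int_{\mathcal K}\phi\,dx=0.\tag{12}$$
Constants $c_0>0$ may change from line to line and do not depend on $t$, $n$ or $\gamma$.

### 5.1 The exponents in Theorem 4.1

**Theorem 5.1.**

(i) For each integer $k\ge2$ and each $t\ge1$ there is a model satisfying Assumption 2(a), with bounds independent of $t$, such that for all $n$ and all $\gamma\le1$,
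$$\mathbb E_\gamma|\eta^M_t(\psi)-\eta_t(\psi)|^2\ge c_0\gamma\min\{1,h^2t^{1/k}\}.$$
The same holds for Assumption 2(b), with $1/k=0$.

(ii) For each sufficiently large integer $t$ there is a model (12) with $\phi(x)=x^1-\frac12$ such that, for every $n$, some $\gamma\in[\frac12,2]$ satisfies
$$\mathbb E_\gamma|\eta^M_t(\psi)-\eta_t(\psi)|^2\ge c_0\min\{1,h^2\sqrt t\}.$$

In all these models $X(t)$ takes two equally likely values, on which $\psi=\pm1$. Hence $\mathcal I_t\le2+\log2$, and the same lower bounds hold for $\mathbb E_\gamma\|\eta^M_t-\eta_t\|_{\rm TV}^2$. ⋄

Part (ii) also shows that the average in Theorem 4.1(ii) cannot be replaced by a supremum over $\gamma$ when $k>2$ or in case (b).

*Proof.* We use the quadratic score and first reverse the comparison of Theorem 4.2. For (12) we have $c_s=\bar c_s\phi$ and $q_s=1+\bar q_s\phi$, with scalars $\bar c_s$ and $|\bar q_s|\le1$. The integral in (7) equals
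$$\bar c_s^2\int_{\mathcal K}\frac{(\phi-P_M\phi)^2}{q_s(P_Mq_s)^2}\,dx\ge\frac8{27}\,\bar c_s^2\,\|\phi-P_M\phi\|^2,$$
while $\chi(c_s,q_s)\le2\bar c_s^2\|\phi\|^2$. Therefore $\partial_bF\le(1-\varepsilon')\partial_aF$ with
$$\varepsilon':=\frac4{27}\,\frac{\|\phi-P_M\phi\|^2}{\|\phi\|^2}.$$
Integrating along the segment from $(0,\gamma)$ to $((1-\varepsilon')\gamma,0)$ gives
$$\mathcal E(\gamma)\ge m_t((1-\varepsilon')\gamma)-m_t(\gamma).\tag{13}$$

(i) Let $X$ be constant and equal to a uniform sign $\xi$, and let $g=\psi=\xi$. Put
$$J:=\lceil t^{1/(2k)}\rceil,\qquad\phi(x):=\tfrac12J^{-k}\sin(2\pi Jx^1).$$
The Lipschitz and $H^k$-norms of $\phi$ are bounded independently of $t$, and $t\|\phi\|^2\in[4^{-k}/8,\,1/8]$. Here $\bar c_s$ is the posterior variance of $\xi$. Lemma 4.3 and Jensen's inequality give
$$\tfrac23\,t\|\phi\|^2\,m_t(\gamma)^2\le-m_t'(\gamma)\le2t\|\phi\|^2\le\tfrac14.$$
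As $m_t(0)=1$, it follows that $m_t\ge3/4$ and $-m_t'\ge c_0$ on $[0,1]$.

Let $y=\pi J/n$. The average of $\phi$ on a pixel is $(\sin y)/y$ times its value at the centre. Thus $\|P_M\phi\|^2/\|\phi\|^2$ equals $(\sin y)^2/y^2$ if $2J<n$, and is at most $2/y^2\le8/\pi^2$ otherwise. Hence $\varepsilon'\ge c_0\min\{1,h^2J^2\}$, and (13) proves the claim. For case (b), use the model for $t=1$ and set $g=0$ after time $1$.

(ii) We hide a bit in a random code, as in Wyner's wiretap construction [16]. Let $\xi\in\{\pm1\}$ and $U\in\{1,\dots,N\}$ be independent and uniform, and put $X(s):=(\xi,(t-s)^+U)$ and $\psi=\xi$. Given $2N$ words $\sigma^{\xi,U}\in\{\pm1\}^t$, set $g(s,X(s)):=\sigma^{\xi,U}_{\lceil s\rceil}$ for $0<s<t$, and $g:=0$ elsewhere.

Each unit time interval is then one use of a memoryless channel with input $\pm1$. Let $i(\gamma)$ be its mutual information for uniform input. By Lemma 4.3 with the logarithmic score, $i$ is continuously differentiable and $i'(1)>0$.

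Let $\jmath_\gamma$ be the information density of $t$ uses with independent uniform inputs. It is a sum of $t$ independent copies of a variable with mean $i(\gamma)$. That variable is bounded in absolute value by $\log3$ times the photon count of the interval, so its variance is bounded for $\gamma\le2$.

Choose the words independently and uniformly. We use two standard bounds, valid for every $\tau>0$ and in expectation over the words.

- *Random coding* [17]. The optimal error probability for recovering $(\xi,U)$ is at most $\mathbb P(\jmath_\gamma\le\log(2N)+\tau)+e^{-\tau}$.
- *Soft covering* [18, Section VII]. For each value of $\xi$, the total variation distance between the law of the data given $\xi$ and their law under independent uniform inputs is at most $\mathbb P(\jmath_\gamma>\log N-\tau)+\frac12e^{-\tau/2}$.

Take $N=\lceil e^{t\,i(1)}\rceil$, $\tau=\sqrt t$ and $\gamma_\pm=1\pm A/\sqrt t$. Apply the first bound at $\gamma_+$, and the second at $\gamma_-$ for both values of $\xi$. By Chebyshev's inequality, the three bounds sum to less than $1/20$ if $A$ is a large constant and $t$ is large. Fix words for which the three quantities themselves sum to less than $1/20$. Then
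$$m_t(\gamma_+)\le\tfrac4{20},\qquad m_t(\gamma_-)\ge1-\mathbb E_{\gamma_-}|\eta_t(\psi)|\ge\tfrac{19}{20}.$$
The last step uses that $\mathbb E|\eta_t(\psi)|$ is the total variation distance between the laws of the data given $\xi=1$ and given $\xi=-1$.

For the present $\phi$ we have $\varepsilon'=4/(27n^2)$. The sequence $\gamma_j=(1-\varepsilon')^j\gamma_+$ falls below $\gamma_-$ after at most $1+3A/(\varepsilon'\sqrt t)$ steps, and over these steps $m_t$ increases by at least $3/4$. One of them, starting from some $\gamma_j\in[\gamma_-,\gamma_+]$, increases $m_t$ by at least $c_0\min\{1,\varepsilon'\sqrt t\}$. Now apply (13). □

### 5.2 The stochastic heat equation

The models above depend on $t$. We now show that (1) is attained at all times $t\ge1$ by one fixed, exponentially stable SPDE.

Let $d=2$ and $\mathcal H=L^2(\mathcal K)$. Let $e_{ij}$, $i,j\ge1$, be the Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\pi^2(i^2+j^2)$. Fix $B\in\mathcal H$ with $(B,e_{ij})\ne0$ for all $i,j$, and let $\beta$ be a two-sided scalar Brownian motion. The process
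$$X(t):=\int_{-\infty}^te^{(t-s)\Delta}B\,d\beta(s)$$
is the stationary solution of $dX=\Delta X\,dt+B\,d\beta$. We observe it through (12) with $\phi(x)=x^1-\frac12$, $g(u)=\tanh\big((u,e_{11})\big)$ and $\gamma=1$.

**Theorem 5.2.** In this model, for all $t\ge1$ and all $n$,
$$c_0\min\{1,h\sqrt t\}\le\mathbb E\|\eta^M_t-\eta_t\|_{\rm TV}\le\min\{1,h\sqrt{2t}\}.$$
⋄

The intensity satisfies Assumption 2(b). Each bounded test function therefore has error $O(ht^{1/4})$, and the factor $\mathcal I_t$ cannot be removed from Theorem 4.1.

*Proof.* The upper bound is (1). The lower bound takes three steps.

*Step 1: the state determines the past.* Up to a nonzero factor, $(X(t),e_{ij})$ is the Wiener integral of $s\mapsto e^{-\pi^2(i^2+j^2)(t-s)}$. Every prime congruent to $1$ modulo $4$ has the form $i^2+j^2$, so the reciprocals of the distinct eigenvalues have a divergent sum. By the Müntz–Szász theorem [19, Chapter 4], these exponentials span a dense subspace of $L^2(-\infty,t)$.

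Hence the path $X_{0:t}$ is a.s. a measurable function of $X(t)$. It follows that $\|\eta^M_t-\eta_t\|_{\rm TV}$ equals the distance between the two posterior laws of $X_{0:t}$.

*Step 2: reduction to product measures.* Condition on $\mathcal Y^M_t$. Let $\mu_X$ be the law of the photon positions given also $X$, and let $\bar\mu$ be their law given $\mathcal Y^M_t$ alone. By Step 1,
$$\mathbb E\|\eta^M_t-\eta_t\|_{\rm TV}=\mathbb E\|\mu_X-\bar\mu\|_{\rm TV}.$$
Indeed, both sides equal the mean distance between the conditional joint law of path and positions and the product of its marginals. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal Y^M_t$. By the triangle inequality, the right side is at least $\frac12\mathbb E\|\mu_X-\mu_{X'}\|_{\rm TV}$.

Both $\mu_X$ and $\mu_{X'}$ are product measures. Put $g_j=g(X(\tau_j))$ and $g'_j=g(X'(\tau_j))$. With respect to the uniform law on its pixel, the $j$-th factor of $\mu_X$ has density
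$$1+\frac{g_j\,(\phi-P_M\phi)}{1+g_jP_M\phi}.$$
The mean of $|\phi-P_M\phi|$ on a pixel is $1/(4n)$. The $j$-th factors are therefore at distance at least $|g_j-g'_j|/(18n)$.

By a theorem of Kontorovich [20, Theorem 1], two product measures whose factors are at total variation distances $\delta_j$ are at distance at least $0.17\min\{1,(\sum_j\delta_j^2)^{1/2}\}$. With $\Sigma:=\sum_{\tau_j\le t}(g_j-g'_j)^2$ we obtain
$$\mathbb E\|\eta^M_t-\eta_t\|_{\rm TV}\ge c_0\,\mathbb E\min\{1,h\sqrt\Sigma\}.\tag{14}$$

*Step 3: $\Sigma$ is of order $t$.* We have $\mathbb E\Sigma=2\,\mathbb E\sum_{\tau_j\le t}\operatorname{Var}(g_j\mid\mathcal Y^M_t)$. Since $\int\phi\,dx=0$, the photon times form a unit Poisson process independent of $X$. The process $\zeta:=(X,e_{11})$ is a stationary Ornstein–Uhlenbeck process.

Call $\tau_j$ *isolated* if no other photon time lies within distance $1$ of it. The expected number of isolated times in $(0,t]$ is at least $e^{-2}t$. For an isolated time, condition also on $\zeta$ outside $(\tau_j-1,\tau_j+1)$, which can only decrease the mean conditional variance.

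The law of $\zeta(\tau_j)$ is then its bridge law reweighted by a single factor in $[\frac12,\frac32]$. It therefore dominates one third of the bridge law. Given the photon times, the mean conditional variance of $g_j$ is thus at least
$$\tfrac13\,\mathbb E\operatorname{Var}\big(\tanh\zeta(0)\mid\zeta(-1),\zeta(1)\big)>0.$$
Consequently $\mathbb E\Sigma\ge c_0t$. Since $\Sigma$ is at most four times the photon count, $\mathbb E\Sigma^2\le32t^2$. The Paley–Zygmund inequality gives $\mathbb P(\Sigma\ge c_0t)\ge c_0$, and (14) completes the proof. □

### 5.3 Outlook

Theorem 5.1 concerns the worst case over all signals. For a particular ergodic equation, a time-uniform bound may hold at every brightness, and we do not address this. We have also kept the photon times exact, as in [1]. The additional error from grouping photons into frames is not covered here.

## Appendix: Two facts about Sobolev spaces

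Here $\mathcal K$ is Lipschitz, and Sobolev spaces are taken on its interior.

**Lemma A.1.** There is a constant $C_{\mathcal K}$ such that $\|f-P_Mf\|\le C_{\mathcal K}h\|\nabla f\|$ for all $f\in H^1(\mathcal K)$ and all finite Borel partitions with maximal diameter $h$. ⋄

*Proof.* Subtract the mean of $f$ and extend it to $\mathbb R^d$ with $\|\nabla f\|_{L^2(\mathbb R^d)}\le C\|\nabla f\|$. Tile $\mathbb R^d$ by cubes $Q$ of side $h$, and assign each pixel to one cube that it meets. The pixel then lies in the concentric cube $3Q$ of side $3h$. On this pixel, approximate $f$ by its mean $f_{3Q}$ over $3Q$. Since $P_M$ is an orthogonal projection, the Poincaré inequality on cubes gives
$$\|f-P_Mf\|^2\le\sum_Q\int_{3Q}|f-f_{3Q}|^2dx\le3^d(3h/\pi)^2\|\nabla f\|_{L^2(\mathbb R^d)}^2.\qquad\square$$

**Lemma A.2.** For each $\epsilon>0$ there is a linear operator $R$, bounded on $L^2(\mathcal K)$, $L^\infty(\mathcal K)$ and $H^1(\mathcal K)$, such that $\|R\|_{L^2\to L^2}\le\epsilon$ and $f-Rf\in H^1_0$ for all $f\in H^1(\mathcal K)$. ⋄

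*Proof.* Cover $\partial\mathcal K$ by finitely many open cylinders. In each of them, after a rotation, the domain is $\{(x',y):y>\ell_j(x')\}$ with $\ell_j$ Lipschitz. Choose smooth functions $0\le\vartheta_j\le1$, compactly supported in these cylinders, with $\sum_j\vartheta_j=1$ on $\partial\mathcal K$. Extend $\vartheta_jf$ by zero to the whole epigraph of $\ell_j$. For $A\ge1$ put
$$R_jf(x',y):=(\vartheta_jf)\big(x',\,\ell_j(x')+A(y-\ell_j(x'))\big).$$
The support moves towards the boundary and stays inside the cylinder, so $R_jf$ extends by zero to $\mathcal K$.

The change of variables is bi-Lipschitz, has Jacobian $A$, and fixes the graph of $\ell_j$. Hence $R_j$ is bounded on the three spaces, $\|R_jf\|\le A^{-1/2}\|f\|$, and $R_jf$ has the same trace as $\vartheta_jf$. Take $R=\sum_jR_j$ with $A$ large. □
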